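# ON THE VC DIMENSION OF MARGIN-BASED CLASSIFICATION RULES

Claude

*Autonomous unpublished manuscript*

Let $\mathcal C$ be a class of real-valued decision functions. For functions of bounded variation on an interval, Mohammadi and van de Geer showed that maximizing the number of examples with margin at least $\theta$ is empirical risk minimization over a class of VC dimension $\lfloor 1/\theta\rfloor+1$. We determine what remains of this in high dimension. Let $D$ be the smallest VC dimension of a class of binary classifiers that fits every sample at least as well as $\mathcal C$ fits it with margin $\theta$. For hyperplanes in $\mathbb R^d$ and any fixed $0<\theta<1$, we prove that $D$ lies between $2-o(1)$ and $4+o(1)$ times $d\log(1/\theta)/\log d$. Thus a margin, which makes the sample complexity independent of $d$, lowers the VC dimension by a logarithmic factor and no more. This answers a question of Alon, Hanneke, Holzman and Moran. For weighted votes of $N$ base classifiers, the worst-case order is $N/\log N$, which is exponential in the VC dimension of the base class.

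*AMS subject classifications:* 62H30, 68Q32, 31B05.

*Keywords and phrases:* convex hull; disambiguation; empirical risk minimization; harmonic measure; margin; threshold; VC class.

## 1. Introduction

Consider a sample $(X_1,Y_1),\dots,(X_n,Y_n)$ with instances in a set $\mathcal X$, labels in $\{-1,1\}$, and empirical distribution $P_n$. There are two classical ways to fit it without overfitting. One is to minimize the error $P_n(\mathbf yg\le0)$ over a class $\mathcal G$ of binary classifiers with small VC dimension. The other is to take a rich class $\mathcal C$ of functions $f:\mathcal X\to[-1,1]$ and to minimize $P_n(\mathbf yf<\theta)$, the fraction of examples whose margin $Y_if(X_i)$ falls short of $\theta$.

Mohammadi and van de Geer (2003, Lemma 4.1) found a case where the two methods coincide. If $\mathcal C$ consists of the functions on $[0,1]$ with total variation at most 2, and $\mathcal G$ of the classifiers with at most $\lfloor1/\theta\rfloor$ thresholds, then the two minima agree on every sample. We ask whether a margin can always be traded for a small VC class in this way. We require only an inequality.

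**Definition 1.1.** A class $\mathcal G$ of maps $\mathcal X\to\{-1,1\}$ is a *$\theta$-disambiguation* of $\mathcal C$ if, for all $n$ and all samples,
$$\min_{g\in\mathcal G}P_n(\mathbf yg\le0)\le\min_{f\in\mathcal C}P_n(\mathbf yf<\theta).\tag{1.1}$$
We write $D(\mathcal C,\theta)$ for the smallest VC dimension of such a class.

Equivalently, for each $f\in\mathcal C$ and each finite subset of $\{|f|\ge\theta\}$, some $g\in\mathcal G$ agrees with $\operatorname{sign}f$ on that subset. In this form the definition is that of Alon, Hanneke, Holzman and Moran (2021).

Call the largest number of points that $\mathcal C$ can label in all ways with margin $\theta$ its *margin dimension*. This is a lower bound for $D(\mathcal C,\theta)$, and the two are equal in the example above. We show that in general they are far apart. The order of $D$ is described by
$$\psi(d,\theta)=d\,\min\Big\{1,\frac{\log(1/\theta)}{\log d}\Big\}.\tag{1.2}$$

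Section 2 treats hyperplanes in $\mathbb R^d$, where $D$ has exact order $\psi(d,\theta)$. Section 3 treats convex hulls of base classifiers, and shows that the dual VC dimension is the obstruction to a result like that of Mohammadi and van de Geer. Both sections rest on two general bounds, stated in Section 4. Section 5 lists what remains open. All proofs are collected in the appendix.

We write $|\cdot|$ for the Euclidean norm, $B$ for the open unit ball of $\mathbb R^d$, $S$ for the unit sphere, and $\sigma$ for the uniform distribution on $S$. The logarithm of the $\delta$-covering number of $\mathcal F$ in $L_2(\mu)$ is $H_2(\delta,\mathcal F,\mu)$. Positive constants $c$ and $C$ may change from line to line.

## 2. Separating hyperplanes

Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$, and let
$$\mathcal C_d=\{x\mapsto\langle w,x\rangle:\ |w|\le1\}.$$

### 2.1. Earlier results

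The margin dimension of $\mathcal C_d$ is at most $1/\theta^2$, whatever the value of $d$. Vapnik (1995) used a bound of this kind to relate large margins to structural risk minimization. Shawe-Taylor et al. (1998) pointed out that the classes in that argument depend on the data. The obvious class that does not depend on the data, the class of all homogeneous halfspaces, gives $D(\mathcal C_d,\theta)\le d$.

Alon, Hanneke, Holzman and Moran (2021) constructed a learnable class of partially defined classifiers with no disambiguation of finite VC dimension (see also Cheung et al., 2023). Their example is combinatorial. They asked whether hyperplanes with a margin have a disambiguation whose VC dimension is bounded independently of $d$.

Two related questions were settled by topological methods. Hatami, Hosseini and Meng (2023) showed that a disambiguation consisting of halfspaces in some feature space needs $d$ features. Blondal et al. (2025) showed that the Littlestone dimension of any disambiguation tends to infinity with $d$. Neither result bounds the VC dimension from below. Chornomaz, Moran and Waknine (2025) discuss the topological side of the VC question. We know of no earlier lower bound for $D(\mathcal C_d,\theta)$ that tends to infinity with $d$, and of no earlier upper bound of smaller order than $d$.

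### 2.2. The exact order

**Theorem 2.1.** *(i) For each $\theta_0<1$ there are $c,C>0$ such that, for all $d\ge2$ and $0<\theta\le\theta_0$,*
$$c\,\psi(d,\theta)\le D(\mathcal C_d,\theta)\le C\,\psi(d,\theta).$$
*(ii) For each fixed $0<\theta<1$, as $d\to\infty$,*
$$(2-o(1))\frac{d\log(1/\theta)}{\log d}\le D(\mathcal C_d,\theta)\le(4+o(1))\frac{d\log(1/\theta)}{\log d}.\tag{2.1}$$

In particular, in an infinite-dimensional Hilbert space every disambiguation has infinite VC dimension. This holds even for $\theta=0.99$, where the margin dimension is one.

The same order appears on the discrete cube, where the problem is known as Gap Hamming Distance.

**Corollary 2.1.** *Fix $0<\theta<1$. Let $\mathcal C$ consist of the functions $x\mapsto\langle w,x\rangle/N$ on $\{-1,1\}^N$, with $w\in\{-1,1\}^N$. Then $D(\mathcal C,\theta)$ is of exact order $N/\log N$.*

The VC dimension is a lower bound for the Littlestone dimension and, up to a constant, for one-way randomized communication complexity (Kremer, Nisan and Ron, 1999). So both are at least $cN/\log N$ for every completion of Gap Hamming Distance to a total function.

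## 3. Averaged classifiers and the dual VC dimension

Let $\mathcal H$ be a class of base classifiers $h:\mathcal X\to\{-1,1\}$ with VC dimension $V$, and let $\operatorname{conv}(\mathcal H)$ be its convex hull. The margin dimension of the hull is $O(V/\theta^2)$. Finer results are in Alon, Gonen, Hazan and Moran (2021) and da Cunha, Larsen and Zou (2026). Bounds on the prediction error likewise depend on $\mathcal H$ only through $V$ or $\log\#\mathcal H$ (Schapire et al., 1998; Høgsgaard and Larsen, 2025; Larsen and Schalburg, 2025). For our problem a different parameter is needed.

**Definition 3.1.** Base classifiers $h_1,\dots,h_N$ are *independent* if $(h_1(x),\dots,h_N(x))$ takes all $2^N$ values. The *dual VC dimension* $V^*$ is the largest number of independent members of $\mathcal H$.

**Theorem 3.1.** *For each $\theta_0<1$ there are $c,C>0$ such that the following hold for all $N\ge2$ and $0<\theta\le\theta_0$.*

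*(i) If $V^*\ge N$, then $D(\operatorname{conv}(\mathcal H),\theta)\ge c\,\psi(N,\theta)$.*

*(ii) If $\#\mathcal H\le N$, then $D(\operatorname{conv}(\mathcal H),\theta)\le C\,\psi(N,\theta)$.*

**Example 3.1.** Let $\mathcal H$ be the $N$ coordinate functions on $\{-1,1\}^N$. Then $V=\lfloor\log_2N\rfloor$ and $V^*=N$. Both parts of the theorem apply, so the exact order is $\psi(N,\theta)$.

**Example 3.2.** Let $\mathcal H$ be the classifiers on $\mathbb R^p$ that threshold one coordinate, in either direction. For $p=1$, the lemma of Mohammadi and van de Geer gives $D\le\lfloor1/\theta\rfloor+1$. For large $p$ and fixed $\theta$, the margin dimension is $O(\log p)$. But $V^*\ge p$, so $D\ge cp/\log p$.

Sparse approximation of votes, as used by Moran and Yehudayoff (2016), gives an upper bound for arbitrary $\mathcal H$. Hence $D$ is polynomially equivalent to $\max(V,V^*)$.

**Corollary 3.1.** *Fix $0<\theta<1$. If $V,V^*\ge2$, then*
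$$\max\Big\{V,\frac{cV^*}{\log V^*}\Big\}\le D(\operatorname{conv}(\mathcal H),\theta)\le C\,VV^*\log V^*.$$
*The largest value of $D(\operatorname{conv}(\mathcal H),\theta)$ over base classes of VC dimension $V$ lies between $c2^V/V$ and $CV^22^V$.*

The large VC dimension allows overfitting even when there is no noise.

**Corollary 3.2.** *Let $V^*\ge N\ge3$ and $\theta\le\theta_0<1$, and let $\mathcal G$ be a $\theta$-disambiguation of $\operatorname{conv}(\mathcal H)$. There is a distribution, classified without error by a single base classifier, with the following property. For every sample from it of size $n\le c\,\psi(N,\theta)$, some empirical risk minimizer over $\mathcal G$ has prediction error at least $1/2$.*

In Example 3.1, by contrast, every vote with margin $\theta$ on the whole sample has prediction error $O_{\mathbf P}\big(\sqrt{\log N\log n/(n\theta^2)}\big)$ (Schapire et al., 1998).

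## 4. Harmonic extensions and random thresholds

Our lower bound allows each point of the sphere to be represented by a random instance.

**Theorem 4.1.** *For each $\eta>0$ there are $C$ and $d_0$ with the following property. Let $d\ge d_0$ and $d^{-1/5}\le\gamma<1$. Let $\mathcal G$ be a class of binary classifiers of VC dimension $m$ on a finite set $\mathcal X$, and let $Q$ be a Markov kernel from $S$ to $\mathcal X$. Suppose that for each $w\in S$ there is a $g_w\in\mathcal G$ such that*
$$Q\big(x,\{g_w\ne\operatorname{sign}\langle w,x\rangle\}\big)\le\tfrac18\quad\text{for all }x\in S\text{ with }|\langle w,x\rangle|\ge\gamma.\tag{4.1}$$
*Then*
$$m\ge\frac{d\,(\log(1/\gamma)-\eta)}{\log(C\gamma^{-2}\sqrt d\log d)}.\tag{4.2}$$

For $\gamma$ bounded away from 1, we may take $\eta\le\frac12\log(1/\gamma)$, and obtain for large $d$
$$m\ge c\,d\log(1/\gamma)/\log d.\tag{4.3}$$

The idea is to extend each classifier harmonically into the ball and to touch the extension from below by paraboloids. The margin forces the contact points into a small ball, while harmonicity forces them to fill a large total volume. So exponentially many classifiers share a contact point, and they have different gradients there. A small VC class does not allow this. The volume estimate is the Alexandrov–Bakelman–Pucci argument from elliptic equations, in the form used by Cabré (1997) and Savin (2007).

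The upper bound uses only entropy.

**Theorem 4.2.** *For each $0<\eta<1/4$ there are $c>0$ and $k_0$ with the following property. Let $\mathcal F$ be a finite class of functions on a finite set $\mathcal X$. Suppose that, for some $A\ge1$,*
$$H_2(\delta,\mathcal F,\mu)\le A\delta^{-2}\quad\text{for all }0<\delta\le1\text{ and all probability measures }\mu.\tag{4.4}$$
*Let $0<\theta<1$, and let $k\ge k_0$ and $K\ge1$ be integers such that*
$$\log\#\mathcal X\le k^2,\qquad4^K\le c\theta^2k/A,\qquad\log_2\#\mathcal F\le(\tfrac12-\eta)kK.\tag{4.5}$$
*Then $D(\mathcal F,\theta)<k$.*

Here we compare $f(x)$ with a random threshold in $[0,\theta)$. Each function gets a name consisting of $K$ blocks, and the $i$th binary digit of the threshold depends on $x$ and on the first $i$ blocks. On any given set of $k$ points, essentially only one block then affects the labels.

## 5. Conclusion

For thresholds on the line, a margin amounts to a VC class of the same complexity. We have shown that this fails for hyperplanes and for votes over a base class with large dual VC dimension. For hyperplanes, and for votes of independent classifiers, a fixed margin saves exactly a logarithmic factor.

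Definition 1.1 asks for one class that serves all sample sizes, as in the one-dimensional result. If $\mathcal G$ may depend on $n$, then majorities of $O(\theta^{-2}\log n)$ base classifiers suffice, by the sampling argument of Schapire et al. (1998). Some growth in $n$ is unavoidable. Indeed, if $V^*\ge\log_2n$, we can apply Theorem 3.1 on a set of at most $n$ instances, and find that the VC dimension is at least $c\log n/\log\log n$.

We have not closed the gap between the constants 2 and 4 in (2.1), nor treated $\theta$ tending to 1 with $d$. The class in Theorem 4.2 is random, and we have no explicit construction.

## APPENDIX

### Proofs

We begin with the results of Section 4. We use the packing bound of Haussler (1995). If $\mathcal G$ has VC dimension $m$, $\mu$ is a probability measure and $0<\delta\le1$, then a subfamily whose distinct members satisfy $\mu(g\ne g')\ge\delta$ has at most $e(m+1)(2e/\delta)^m$ members. In particular, its size is at most
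$$(30/\delta)^m.\tag{A.1}$$

For $z\in B$, let $\nu_z$ be the harmonic measure on $S$. Its density with respect to $\sigma$ is $p(z,x)=(1-|z|^2)/|x-z|^d$. For bounded measurable $\phi$, the function $U\phi(z)=\int\phi\,d\nu_z$ is harmonic in $B$.

**Lemma A.1.** *Let $d\ge2$. For $z\in B$, $e\in S$ and $t\ge0$,*
$$\nu_z(|\langle x-z,e\rangle|\ge t)\le3\exp(-t\sqrt d/2).\tag{A.2}$$
*If $|z|\le r<1$ and $|\phi|\le1$, then, with $C_r$ depending only on $r$,*
$$|\nabla U\phi(z)|\le C_r\Big(\sqrt d\log d\int|\phi|\,d\nu_z+\frac1d\Big).\tag{A.3}$$

*Proof.* The measure $\nu_z$ is the law of $W_\tau$, where $W$ is Brownian motion started at $z$ and $\tau$ is its exit time from $B$. For every starting point, $\mathbf E\tau=(1-|z|^2)/d\le1/d$. The Markov property then gives $\mathbf E\tau^l\le l!\,d^{-l}$, so that $\mathbf E\exp(d\tau/2)\le2$. Put $M=\pm\langle W_\tau-z,e\rangle$ and $a=\sqrt d/2$. By Cauchy–Schwarz and the exponential martingale,
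$$\mathbf E\exp(aM)\le\big(\mathbf E\exp(2aM-2a^2\tau)\big)^{1/2}\big(\mathbf E\exp(2a^2\tau)\big)^{1/2}\le\sqrt2.$$
This gives (A.2).

Next,
$$\nabla_z\log p(z,x)=-\frac{2z}{1-|z|^2}+d\,\frac{x-z}{|x-z|^2},$$
so that
$$|\langle\nabla U\phi(z),e\rangle|\le C_r\int|\phi|\,(1+d|\langle x-z,e\rangle|)\,d\nu_z.$$
Split the integral at $|\langle x-z,e\rangle|=4\log d/\sqrt d$. Above this level the integrand is at most $1+2d$ and the mass is at most $3d^{-2}$. This gives (A.3). □

**Proof of Theorem 4.1.** Fix $0<\epsilon<1/2$, and put
$$\rho=\epsilon\gamma,\qquad r=1-\epsilon,\qquad\kappa=\gamma\,\frac{1+14\epsilon}{(1-\epsilon)^2}.$$
Constants, and the meaning of "large $d$", depend only on $\epsilon$.

*Step 1: separated cells.* We use a standard random partition (see, e.g., Charikar et al., 1998). Let $c_1,c_2,\dots$ be independent and uniform on $2B$, and let
$$A_i=\{v\in B:\ |v-c_i|\le\rho,\ \ |v-c_l|>(1+\epsilon)\rho\text{ for all }l<i\}.$$
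These sets have diameter at most $2\rho$ and mutual distance at least $\epsilon\rho$. A point $v$ lies in one of them exactly when the first centre within $(1+\epsilon)\rho$ of $v$ is within $\rho$ of $v$. This has probability $(1+\epsilon)^{-d}$. So we can fix finitely many cells, each of positive volume, with total volume at least $\frac12(1+\epsilon)^{-d}\operatorname{vol}B$.

Pick a nonzero $v_i\in A_i$ and put $g_i=g_{v_i/|v_i|}$. By (4.1),
$$Q\big(x,\{g_i\ne\operatorname{sign}\langle v,x\rangle\}\big)\le\tfrac18\quad\text{if }v\in A_i\text{ and }|\langle v,x\rangle|\ge\gamma+2\rho.\tag{A.4}$$

*Step 2: making the label $+1$ rare.* Let $\mu=\int Q(x,\cdot)\,d\sigma(x)$. By (A.1), $\mathcal G$ is covered by at most $(30/\rho)^m$ balls of radius $\rho$ for the distance $\mu(g\ne g')$. So we can discard cells in such a way that, for some classifier $g_0$, all remaining $i$ satisfy $\mu(g_i\ne g_0)\le\rho$, and
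$$\sum_i\operatorname{vol}A_i\ge\tfrac12(1+\epsilon)^{-d}(\rho/30)^m\operatorname{vol}B.\tag{A.5}$$

Let $\Gamma=\{x\in S:Q(x,\{g_0=-1\})\ge1/2\}$. We may assume that $\sigma(\Gamma)\ge1/2$. Otherwise we change the signs of all classifiers and replace each $A_i$ by $-A_i$, which preserves (A.4), (A.5) and $m$.

By the Poincaré inequality on $S$, a 1-Lipschitz function has variance at most $1/(d-1)$ under $\sigma$. By Cauchy–Schwarz, its means under $\sigma$ and $\sigma(\cdot\mid\Gamma)$ differ by at most $(d-1)^{-1/2}$. Kantorovich duality therefore gives a coupling of $x\sim\sigma$ and $x'\sim\sigma(\cdot\mid\Gamma)$ with $\mathbf E|x-x'|\le(d-1)^{-1/2}$. Since $\rho\ge\epsilon d^{-1/5}$, we have $\mathbf P(|x-x'|>\rho)\le\rho$ for large $d$.

Add to $\mathcal X$ a point $*$ at which all classifiers equal $+1$. This does not change $m$. Define a kernel $Q'$ as follows. Given $x$, draw $x'$ from the coupling. If $|x-x'|>\rho$ or $x'\notin\Gamma$, return $*$. Otherwise return a draw from $Q(x',\cdot)$ conditioned on $\{g_0=-1\}$.

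Put $\phi_i(x)=Q'(x,\{g_i=1\})$. Each of the two conditionings multiplies probabilities by at most 2, so
$$\int\phi_i\,d\sigma\le\rho+4\mu(g_i\ne g_0)\le5\rho.$$
Moreover, (A.4) gives $\phi_i(x)\ge3/4$ whenever $v\in A_i$ and $\langle v,x\rangle\ge\gamma+3\rho$.

Let $u_i=2U\phi_i$, a nonnegative harmonic function. If $v\in A_i$ and $\langle v,z\rangle\ge\gamma+4\rho$, then (A.2) gives $\nu_z(\langle v,x\rangle\ge\gamma+3\rho)\ge2/3$ for large $d$. In that case $u_i(z)\ge1\ge\langle v,z\rangle$. Hence
$$u_i(0)\le10\rho,\qquad\langle v,z\rangle-u_i(z)\le\gamma+4\rho\quad\text{for all }v\in A_i,\ z\in B.\tag{A.6}$$

*Step 3: contact points lie in a small ball.* Choose $J=J(\epsilon)$ with $J^{-1}\sum_{j=1}^{J-1}j/(j+1)>1-2\epsilon$, and let $s_j=jr/(\kappa J)$ for $j=1,\dots,J$. Fix $i$ and $v\in A_i$, and let $z_j$ attain
$$\Phi_j=\max_{|z|\le r}\Big\{\langle v,z\rangle-u_i(z)-\frac{|z|^2}{2s_j}\Big\}.$$
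We claim that $|z_j|<\kappa s_j$ for some $j$. Suppose not. Using $z_j$ as a competitor for $\Phi_{j+1}$, we get
$$\Phi_{j+1}-\Phi_j\ge\frac{|z_j|^2}2\Big(\frac1{s_j}-\frac1{s_{j+1}}\Big)\ge\frac{\kappa r}{2J}\,\frac j{j+1}.$$
By (A.6), $\Phi_1\ge-10\rho$ and $\Phi_J\le\gamma+4\rho-\kappa r/2$. Summing over $j$ yields $\kappa r(1-\epsilon)<\gamma+14\rho$. But both sides equal $\gamma(1+14\epsilon)$. This proves the claim.

*Step 4: contact points fill a large volume.* Define $T_{ij}(z)=\nabla u_i(z)+z/s_j$, with Jacobian matrix $T_{ij}'(z)=\nabla^2u_i(z)+I/s_j$. Let
$$E_{ij}=\{z:\ |z|<\kappa s_j,\ \ T_{ij}(z)\in A_i,\ \ T'_{ij}(z)\text{ is positive semidefinite}\}.$$
Since $\kappa s_j\le r$, the maximizer found in Step 3 is interior. The first and second order conditions show that $v=T_{ij}(z_j)$ and $z_j\in E_{ij}$. Thus $A_i\subset\bigcup_jT_{ij}(E_{ij})$.

As $u_i$ is harmonic, $T'_{ij}$ has trace $d/s_j$. The inequality of arithmetic and geometric means gives $0\le\det T'_{ij}\le s_j^{-d}$ on $E_{ij}$. Let $R$ be the maximum, over $z$ and $j$, of $\#\{i:z\in E_{ij}\}$. By the area formula,
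$$\sum_i\operatorname{vol}A_i\le\sum_js_j^{-d}\sum_i\operatorname{vol}E_{ij}\le JR\,\kappa^d\operatorname{vol}B.\tag{A.7}$$

*Step 5: the overlap is small.* Suppose that $z\in E_{ij}\cap E_{lj}$ with $i\ne l$. The cells are separated, so
$$|\nabla u_i(z)-\nabla u_l(z)|=|T_{ij}(z)-T_{lj}(z)|\ge\epsilon^2\gamma.$$
Put $\mu_z=\int Q'(x,\cdot)\,d\nu_z(x)$. By (A.3), for large $d$,
$$\mu_z(g_i\ne g_l)\ge\int|\phi_i-\phi_l|\,d\nu_z\ge\frac{c\gamma}{\sqrt d\log d}.$$
Now (A.1) gives $R\le(C\gamma^{-1}\sqrt d\log d)^m$. Together with (A.5) and (A.7), this yields
$$m\log(C\gamma^{-2}\sqrt d\log d)\ge d\log\frac1\gamma-d\log\frac{(1+\epsilon)(1+14\epsilon)}{(1-\epsilon)^2}-\log(2J).$$
Taking first $\epsilon$ small and then $d_0$ large proves (4.2). □

**Proof of Theorem 4.2.** Let $\mathsf h$ be the binary entropy function, in bits. Put $\epsilon=\eta/5$, choose $0<\beta<1/2$ with $\beta+\mathsf h(\beta)\le\epsilon^2$, and let $c=\beta^2(\log2)/4$. Then (4.5) implies $K\le k$. For large $k$,
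$$b:=\lceil(\tfrac12-\eta)k\rceil\le(\tfrac12-4\epsilon)k.$$

*Step 1: the classifiers.* Take a rooted tree of depth $K$ in which every inner node has $2^b$ children. By (4.5), we can assign the members of $\mathcal F$ to distinct leaves. Let $\xi_v(x)\in\{0,1\}$ be independent fair bits, one for each node $v$ other than the root and each $x\in\mathcal X$. If $v_1,\dots,v_K$ is the path to the leaf of $f$, put
$$\tau_f(x)=\sum_{i=1}^K2^{-i}\xi_{v_i}(x),\qquad g_f(x)=2\,\mathbf 1\{f(x)\ge\theta\tau_f(x)\}-1.$$
Since $0\le\tau_f<1$, the class $\{g_f:f\in\mathcal F\}$ is a $\theta$-disambiguation. We show that, for some value of the bits, it shatters no $k$ points.

*Step 2: comparison with a fixed vector.* Fix distinct points $x_1,\dots,x_k$, and numbers $t_1,\dots,t_k$ in the grid $\{0,2^{-K},\dots,1-2^{-K}\}$. Write $t_j=\sum_i2^{-i}t_{ji}$ with binary digits $t_{ji}$.

Let $v$ be a node with path $v_1,\dots,v_l$. Call $j$ *tied* at $v$ if $\xi_{v_i}(x_j)=t_{ji}$ for all $i\le l$. Call $v$ *heavy* if at least $(1-\epsilon)k$ indices are tied at $v$, and *light* otherwise. The root is heavy, and so is the parent of any heavy node.

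A labelling $y\in\{-1,1\}^k$ is *compatible* with $v$ if, for each $j$ not tied at $v$, we have $y_j=2t_{ji}-1$, where $i$ is the first level at which the digits differ. Compatibility with a node implies compatibility with its ancestors. At the leaf of $f$, it means that $y_j=\operatorname{sign}(t_j-\tau_f(x_j))$ whenever $\tau_f(x_j)\ne t_j$.

Put $T=2^{\epsilon k/2}$. We claim that the following holds with probability at least $1-Ke^{-T/2}$.

(A.8) *There are at most $T$ heavy leaves, and at most $2K\,2^{(1-2\epsilon^2)k}$ labellings are compatible with some light leaf.*

Call $y$ *balanced* if, for each $i\le K$, at least $(\frac12-\epsilon)k$ indices $j$ have $y_j\ne2t_{ji}-1$. By Hoeffding's inequality, the fraction of unbalanced labellings is at most $Ke^{-2\epsilon^2k}$.

Let $q_v$ be the fraction of all labellings that are balanced and compatible with $v$. For light $v$ we have $q_v\le2^{-\epsilon k}$. Put $Z_v=2^{\epsilon k}q_v$ for light $v$, and $Z_v=1$ for heavy $v$. Thus $0\le Z_v\le1$.

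Condition on the bits at depths less than $i$, and suppose there are at most $T$ heavy nodes at depth $i-1$. They have at most $T2^b$ children $v$, and the corresponding $Z_v$ are independent. Such a child is heavy with probability at most $2^{-(1-\mathsf h(\epsilon))k}\le2^{-k/2}$.

A balanced $y$ is compatible with such a child only if $\xi_v(x_j)=t_{ji}$ for every $j$ that is tied at the parent and has $y_j\ne2t_{ji}-1$. There are at least $(\frac12-2\epsilon)k$ such $j$. Hence $\mathbf Eq_v\le2^{-(1/2-2\epsilon)k}$, and for large $k$,
$$\sum_v\mathbf EZ_v\le T2^b\cdot2\cdot2^{-(1/2-3\epsilon)k}\le T/4.$$
Using $e^Z\le1+(e-1)Z$ on $[0,1]$, we obtain
$$\mathbf P\Big(\sum_vZ_v>T\Big)\le\exp\big((e-1)T/4-T\big)\le e^{-T/2}.$$

If $\sum_vZ_v\le T$, there are at most $T$ heavy nodes at depth $i$. By induction, this inequality holds at all $K$ levels with probability at least $1-Ke^{-T/2}$. The path to a light leaf contains a light child of a heavy node. So, on this event, the balanced labellings compatible with light leaves form a fraction at most $KT2^{-\epsilon k}=K2^{-\epsilon k/2}$. Adding the unbalanced labellings gives (A.8).

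There are at most $e^{k^3}2^{k^2}$ choices of $(x_j,t_j)_{j\le k}$. For large $k$ we can therefore fix the bits so that (A.8) holds for all of them.

*Step 3: counting labellings.* Fix distinct $x_1,\dots,x_k$, let $\mu$ be the uniform distribution on them, and put $\delta=\theta2^{-K-1}$. By (4.4) and (4.5), $\mathcal F$ is covered by at most
$$\exp\big(A/(\beta\delta^2)\big)\le2^{\beta k}$$
balls of radius $\delta\sqrt\beta$ in $L_2(\mu)$.

Consider one ball, with centre $a$, and let $t_j$ be a grid point nearest to $a(x_j)/\theta$. For $f$ in this ball, $|f(x_j)-a(x_j)|<\delta$ for all but at most $\beta k$ indices $j$. For each $j$ where this inequality holds, $\tau_f(x_j)<t_j$ implies $g_f(x_j)=1$, and $\tau_f(x_j)>t_j$ implies $g_f(x_j)=-1$. So $(g_f(x_j))_{j\le k}$ differs in at most $\beta k$ places from a labelling compatible with the leaf of $f$.

Each heavy leaf carries at most one function. By (A.8), the total number of labellings of $x_1,\dots,x_k$ is at most
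$$2^{\beta k}\Big(T+2^{\mathsf h(\beta)k}\cdot2K\,2^{(1-2\epsilon^2)k}\Big).$$
This is less than $2^k$ for large $k$. □

**Proof of Theorem 2.1.** As $1\le D(\mathcal C_d,\theta)\le d$, we may assume that $d$ is large.

For the lower bounds, restrict a disambiguation to a finite $(1/d)$-net of $S$, and let $Q$ send $x$ to a nearest net point. Then (4.1) holds with $\gamma=\max(\theta,d^{-1/5})+1/d$. Now (4.3) gives the lower bound in (i). For fixed $\theta$, the denominator in (4.2) is $(\frac12+o(1))\log d$. Letting $\eta\to0$ gives the lower bound in (ii).

For the upper bounds we may assume that $\theta\ge d^{-1/5}$, since otherwise $\psi(d,\theta)\ge d/5$. Fix $0<\eta<1/4$. By Rogers (1963), for $d\ge9$ and $0<s<1$ the unit ball is covered by at most $Cd^{5/2}s^{-d}$ balls of radius $s$, where $C$ is absolute. We may take their centres in the unit ball. Use $s=(1-\eta)\theta$, and let $\mathcal F$ consist of the linear functions given by the centres. Restrict them to an $(\eta\theta/2)$-net $\mathcal X'$ of the unit ball with $\log\#\mathcal X'=O(d\log d)$.

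Replacing $w$ by its centre and $x$ by its net point changes $\langle w,x\rangle$ by at most $(1-\eta/2)\theta$. Hence
$$D(\mathcal C_d,\theta)\le D(\mathcal F,\eta\theta/2).$$
The Gaussian width of $\mathcal F$ in any $L_2(\mu)$ is at most 1. So Sudakov's inequality (see Vershynin, 2018) gives (4.4) with an absolute constant $A$.

Take $k=\lceil\lambda d\log(1/\theta)/\log d\rceil$, and let $K$ be the largest integer allowed by the second condition in (4.5), for the margin $\eta\theta/2$. The first condition holds for large $d$. We have $K\ge\frac14\log_2d$, and $K\ge(\frac12-o(1))\log_2d$ if $\theta$ is fixed. Finally,
$$\log_2\#\mathcal F\le d\log_2\frac1{(1-\eta)\theta}+O(\log d).$$
So the third condition holds uniformly in $\theta$ if $\lambda$ is a large enough constant depending on $\theta_0$. For fixed $\theta$, it holds for any $\lambda>4$ once $\eta$ is small enough. Theorem 4.2 completes the proof. □

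**Proof of Corollary 2.1.** The upper bound follows from Theorem 2.1 by rescaling the cube into the unit sphere.

For the lower bound, consider the sets $\{a\in S:\operatorname{sign}\langle a,w\rangle\ne\operatorname{sign}\langle a,x\rangle\}$, for $w,x\in S$. They have measure $\pi^{-1}\arccos\langle w,x\rangle$ and form a class of VC dimension $O(d)$. Over a class of VC dimension $m$, the expected uniform error of an empirical measure of size $N$ is at most $C\sqrt{m/N}$ (see Vershynin, 2018). So, for $d=\lfloor c(\theta)N\rfloor$, there are $a_1,\dots,a_N$ such that $\iota(x)=(\operatorname{sign}\langle a_l,x\rangle)_{l\le N}$ satisfies
$$\Big|\frac{\langle\iota(w),\iota(x)\rangle}N-\frac2\pi\arcsin\langle w,x\rangle\Big|\le\frac{1-\theta}2,\qquad w,x\in S.$$
Apply (4.3) with $\gamma=\sin(\pi(1+\theta)/4)$ and with $Q(x,\cdot)$ the point mass at $\iota(x)$. □

**Proof of Theorem 3.1.** In (i) we have $D\ge1$, and in (ii) we have $D\le N$. So we may assume that $N$ is large.

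(i) Let $M=\lfloor N/2\rfloor$, and let $h_1,\dots,h_{2M}$ be independent. For each $\xi\in\{-1,1\}^M$, choose an instance at which $h_l=\xi_l=-h_{M+l}$ for all $l\le M$, and identify it with $\xi$. On these instances, $\operatorname{conv}(\mathcal H)$ contains every function $\xi\mapsto\langle\alpha,\xi\rangle$ with $\|\alpha\|_1\le1$.

Put $a=\theta_0^{1/4}$. By Figiel, Lindenstrauss and Milman (1977), there are constants $c,C$ depending only on $a$ and, for $d=\lfloor cM\rfloor$, a linear map $L:\mathbb R^d\to\mathbb R^M$ with
$$a|w|\le\|Lw\|_1\le|w|,\qquad|Lw|\le C|w|/\sqrt M.$$
By the Hahn–Banach theorem, for each $x\in S$ there is a $\zeta(x)\in[-1,1]^M$ with $\langle Lw,\zeta(x)\rangle=a\langle w,x\rangle$ for all $w$. We take the one of least Euclidean norm, which is a measurable choice. Let $Q(x,\cdot)$ be the product measure on $\{-1,1\}^M$ with mean $\zeta(x)$.

For $w\in S$, the vote $f_w(\xi)=\langle Lw,\xi\rangle$ has mean $a\langle w,x\rangle$ and variance at most $C^2/M$ under $Q(x,\cdot)$. Let $\gamma=\max(\sqrt\theta,d^{-1/5})$, so that $\theta\le a^2\gamma$. If $|\langle w,x\rangle|\ge\gamma$, Chebyshev's inequality gives
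$$Q\big(x,\{f_w\operatorname{sign}\langle w,x\rangle<\theta\}\big)\le\frac{C^2}{M(a-a^2)^2\gamma^2}\le\frac18.$$
So every $\theta$-disambiguation satisfies (4.1), and (4.3) gives (i).

(ii) We may assume that $\theta\ge N^{-1/5}$. Identifying instances on which all base classifiers take the same values, we may also assume that $\#\mathcal X\le2^N$. Let $\mathcal F$ be the votes given by a $(\theta/2)$-net, in the $\ell_1$-norm, of the simplex of weights. We can take $\#\mathcal F\le(5/\theta)^N$, and we have $D(\operatorname{conv}(\mathcal H),\theta)\le D(\mathcal F,\theta/2)$.

By Maurey's sampling argument, each vote is within $\delta$ in $L_2(\mu)$ of an average of $\lceil\delta^{-2}\rceil$ base classifiers. So (4.4) holds with $A=2\log N$. The conditions (4.5) then hold with $K=\lceil\frac14\log_2N\rceil$ and $k=\lceil\lambda N\log(1/\theta)/\log N\rceil$, for a large constant $\lambda$ depending on $\theta_0$. □

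**Proof of Corollary 3.1.** A disambiguation shatters every finite set that $\mathcal H$ shatters. Together with Theorem 3.1(i), this gives the lower bound.

For the upper bound, draw $T$ base classifiers according to the weights of a vote $f$. The sets $\{h:h(x)=1\}$, $x\in\mathcal X$, form a class of VC dimension $V^*$. By the uniform bound quoted in the proof of Corollary 2.1, some draw has an average within $\theta/2$ of $f$ everywhere, if $T=\lceil CV^*/\theta^2\rceil$. So the majorities of $T$ base classifiers form a $\theta$-disambiguation. By Sauer's lemma, they produce at most $(ek/V)^{VT}$ labellings of $k\ge V$ points. Their VC dimension is therefore $O(VT\log T)$.

The last assertion follows from Example 3.1 and the inequality $V^*<2^{V+1}$ (Assouad, 1983). □

**Proof of Corollary 3.2.** Let $h_1,\dots,h_N$ be independent. Then $h_1,\dots,h_{N-1}$ are independent on $\{h_N=1\}$. By Theorem 3.1(i), $\mathcal G$ shatters a set of $m\ge c\,\psi(N,\theta)$ points of $\{h_N=1\}$. Let $X$ be uniform on these points, and let $Y=1$. If $n\le m/2$, take a $g\in\mathcal G$ that equals $+1$ at the sampled points and $-1$ at the others. □

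## REFERENCES

Alon, N., Gonen, A., Hazan, E. and Moran, S. (2021). Boosting simple learners. *Proc. 53rd ACM Symp. on Theory of Computing*.

Alon, N., Hanneke, S., Holzman, R. and Moran, S. (2021). A theory of PAC learnability of partial concept classes. *Proc. 62nd IEEE Symp. on Foundations of Computer Science*.

Assouad, P. (1983). Densité et dimension. *Ann. Inst. Fourier* **33**, 233–282.

Blondal, A., Hatami, H., Hatami, P., Lalov, C. and Tretiak, S. (2025). Borsuk–Ulam and replicable learning of large-margin halfspaces. Preprint.

Cabré, X. (1997). Nondivergent elliptic equations on manifolds with nonnegative curvature. *Comm. Pure Appl. Math.* **50**, 623–665.

Charikar, M., Chekuri, C., Goel, A., Guha, S. and Plotkin, S. (1998). Approximating a finite metric by a small number of tree metrics. *Proc. 39th IEEE Symp. on Foundations of Computer Science*.

Cheung, T.-M., Hatami, H., Hatami, P. and Hosseini, K. (2023). Online learning and disambiguations of partial concept classes. *Proc. 50th Int. Colloq. on Automata, Languages, and Programming*.

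Chornomaz, B., Moran, S. and Waknine, T. (2025). Spherical dimension. *Proc. 38th Conf. on Learning Theory*.

da Cunha, A., Larsen, K.G. and Zou, L.-Y. (2026). Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383.

Figiel, T., Lindenstrauss, J. and Milman, V.D. (1977). The dimension of almost spherical sections of convex bodies. *Acta Math.* **139**, 53–94.

Hatami, H., Hosseini, K. and Meng, X. (2023). A Borsuk–Ulam lower bound for sign-rank and its applications. *Proc. 55th ACM Symp. on Theory of Computing*.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69**, 217–232.

Høgsgaard, M.M. and Larsen, K.G. (2025). Improved margin generalization bounds for voting classifiers. arXiv:2502.16462.

Kremer, I., Nisan, N. and Ron, D. (1999). On randomized one-round communication complexity. *Comput. Complexity* **8**, 21–49.

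Larsen, K.G. and Schalburg, N. (2025). Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407.

Mohammadi, L. and van de Geer, S. (2003). On threshold-based classification rules. *IMS Lecture Notes Monogr. Ser.* **42**, 261–280.

Moran, S. and Yehudayoff, A. (2016). Sample compression schemes for VC classes. *J. ACM* **63**, Article 21.

Rogers, C.A. (1963). Covering a sphere with spheres. *Mathematika* **10**, 157–164.

Savin, O. (2007). Small perturbation solutions for elliptic equations. *Comm. Partial Differential Equations* **32**, 557–578.

Schapire, R.E., Freund, Y., Bartlett, P. and Lee, W.S. (1998). Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist.* **26**, 1651–1686.

Shawe-Taylor, J., Bartlett, P.L., Williamson, R.C. and Anthony, M. (1998). Structural risk minimization over data-dependent hierarchies. *IEEE Trans. Inform. Theory* **44**, 1926–1940.

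Vapnik, V.N. (1995). *The Nature of Statistical Learning Theory.* Springer, New York.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge Univ. Press, Cambridge.
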